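# Asymptotic Expansions of Every Order for a Class of Degenerate Stochastic Programming Problems

Claude

*Autonomous unpublished manuscript*

**Summary:** We study the solutions of a stochastic program whose expectations are replaced by sample means. The integrands are analytic and have all moments, and the deterministic restrictions define a compact subanalytic set. Some solution is a limit of points satisfying the expectation constraints strictly. The solution set is finite, at least in those variables in which the integrands are not polynomial. We assume no second-order condition, no strict complementarity, no independence of constraint gradients and no nonsingular covariance. Under Cramér's condition, the probability that the solutions meet a subanalytic set, and their expected loss for a bounded subanalytic loss function, have asymptotic expansions of every order in rational powers of n and powers of log n. Every positive rational exponent occurs, logarithms occur, and the result fails for C^∞ integrands. The expansion also holds for subanalytic programs with an estimated parameter, if the estimator admits Edgeworth expansions.

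**AMS Subject Classification:** Primary: 90 C 15; Secondary: 62 E 20, 32 B 20

**Key words:** stochastic programming, stability, asymptotic expansion, degenerate program, estimated distribution function, estimated parameters.

## 1. Introduction

Our purpose is a higher-order distribution theory for estimated optimal solutions that remains valid when the underlying program is degenerate. We start from the problem

$$(P)\qquad \min_{x\in G}\ \mathsf E f(x,Z)\quad\text{subject to}\quad \mathsf E g_j(x,Z)\le 0,\quad j=1,\dots,q .$$

The compact set $G\subset\mathbb R^p$ incorporates all deterministic restrictions, and $q=0$ is allowed. Let $Z_1,Z_2,\dots$ be independent copies of the random vector $Z$ on a complete probability space. Put

$$h=(f,g_1,\dots,g_q),\qquad \bar h(x)=\mathsf E h(x,Z),\qquad h_n(x)=\frac1n\sum_{i=1}^n h(x,Z_i).$$

For continuous *data* $a=(a_0,\dots,a_q):G\to\mathbb R^{1+q}$, let $X(a)$ be the set of minimizers of $a_0$ on $\{x\in G\mid a_j(x)\le0,\ j\ge1\}$. Thus $X_0=X(\bar h)$ solves (P), and $X_n=X(h_n)$ solves the approximate problem.

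Vogel [17] expanded the distribution of $\sqrt n(x_n-x_0)$ in powers of $n^{-1/2}$, building on Čibisov [5]; see also Bhattacharya and Ghosh [2]. She assumes a unique solution, deterministic constraints, nonsingular second-order and covariance matrices and, for inequalities, strict complementarity. Under these conditions the solution is approximated by a polynomial in sample means.

Outside this regular case, the results known to us concern the leading term. Dupačová and Wets [9], Shapiro [16], King and Rockafellar [12] and Brunel [4] obtain limit laws under constraints. Rotnitzky, Cox, Bottai and Robins [14] treat a singular information matrix, and Drton [8] treats likelihood ratios at singular points of semialgebraic sets. Yang and Yuan [19] determine regret rates for linear objectives under degenerate curvature. Watanabe [18] applies resolution of singularities to singular statistical models; his work rests on the expansion of Laplace integrals in powers and logarithms [1]. Shao and Zhang [15] prove a Berry–Esseen bound for smooth M-estimators with a nonsingular Hessian.

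We shall obtain expansions of every order without the nondegeneracy conditions of [17], and with sampled constraints. We require:

- analytic integrands with all moments, and a subanalytic set $G$;
- finiteness of $X_0$ in the non-polynomial variables;
- a weak Slater-type condition;
- Cramér's condition.

Theorem 1 reduces the problem, up to any prescribed power of $n^{-1}$, to finite-dimensional Gaussian integrals. Theorem 2 gives the resulting expansion in terms $n^{-\lambda}(\log n)^l$. Theorem 3 is the counterpart for estimated parameters. These results do not contain those of [17], which need only finitely many derivatives and are uniform over all convex sets.

The difficulty is that $h_n$ is an infinite-dimensional random element, while an arbitrarily small change of degenerate data may move the global solution. We project the sampling error onto a finite-dimensional space and join the two programs by a segment. We then show that, with high probability, the ranking of the critical points does not change along this segment. Deriving stability from transversality is an idea of Thom, used in optimization by Guddat and Jongen [11]. The estimate for nearly critical values follows Yomdin [20].

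Throughout, $t=n^{-1/2}$, $B$ is the closed unit ball, $\varphi$ is the standard normal density, and $C$ is a constant that may change. *Subanalytic* means globally subanalytic, that is, definable by a first-order formula from polynomials and analytic functions restricted to compact cubes. A family $(M_\theta)$ with finite-dimensional parameter is subanalytic if $\{(\theta,x)\mid x\in M_\theta\}$ is. Examples are all half-spaces, all ellipsoids, and all translates and dilates of one subanalytic set.

We use the standard properties of subanalytic sets [7]: finite partitions into analytic manifolds, Whitney stratifications, subanalytic selections, Puiseux expansions in one variable, and the Łojasiewicz inequality. We also use the following bounds [20, Chapters 4 and 5].

**(V)** Let $(A_\theta)$ be a subanalytic family of subsets of $\mathbb R^d$ of dimension at most $r$. Uniformly in $\theta$ and $0<\delta\le R$, the $r$-dimensional Hausdorff measure of $A_\theta\cap RB$ is at most $CR^r$. If $r<d$, the volume of $(A_\theta\cap RB)+\delta B$ is at most $C\delta R^{d-1}$.

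## 2. Estimated Distribution Function

Split the variables as $x=(\xi,\zeta)\in\mathbb R^{p_1}\times\mathbb R^{p_2}$, where either group may be absent. We say that data $a$ *hit* a set $M\subset\mathbb R^p\times\mathbb R^{1+q}$ if $(x,a(x))\in M$ for some $x\in X(a)$.

**Theorem 1:** *Assume the following.*

(A 1.1) *$G$ is compact and subanalytic, and $h(x,z)=\sum_{|\beta|\le D}h_\beta(\xi,z)\zeta^\beta$. The $h_\beta$ are measurable in $z$, real for real $\xi$, and holomorphic in $\xi$ on a bounded connected open set $U\subset\mathbb C^{p_1}$ containing the projection of $G$. The variables $\sup_U\|h_\beta(\cdot,Z)\|$ have moments of all orders.*

(A 1.2) *The set $\Xi=\{\xi\mid(\xi,\zeta)\in X_0\text{ for some }\zeta\}$ is finite.*

(A 1.3) *Some point of $X_0$ is a limit of points $x\in G$ with $\mathsf Eg_j(x,Z)<0$, $j=1,\dots,q$. (For $q=0$ this only says $G\neq\emptyset$.)*

(A 1.4) *For every $N$, the vector $T_N$ of the derivatives $\partial^\alpha_\xi h_\beta(\xi,Z)$, $\xi\in\Xi$, $|\alpha|<N$, $|\beta|\le D$, satisfies Cramér's condition in its affine hull. That is, $\limsup|\mathsf Ee^{iu^{\mathsf T}T_N}|<1$ as $u\to\infty$ in the range of the covariance matrix of $T_N$.*

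*Then for every $k\ge1$ there are functions $w_1,\dots,w_d$, analytic near $G$, and polynomials $Q_j$ with the following property. Let $A_t(M)$ be the set of $y\in\mathbb R^d$ for which $\bar h+t\sum y_iw_i$ hits $M$. For every subanalytic family $(M_\theta)$, uniformly in $\theta$,*

$$\mathsf P\{h_n\text{ hits }M_\theta\}=\int_{A_t(M_\theta)}\Big[1+\sum_{j=1}^{k-1}t^jQ_j(y)\Big]\varphi(y)\,dy+O(t^k).\tag{1}$$

*For $k=1$, assumption (A 1.4) is not needed.*

**Theorem 2:** *Assume (A 1.1)–(A 1.4), and let $\ell$ be a bounded subanalytic function on $(0,1]\times\mathbb R^p\times\mathbb R^{1+q}$. Then there are a constant $c_0$, rational numbers $0<\lambda_1<\lambda_2<\cdots$ (finitely many, or tending to infinity) and nonzero polynomials $P_j$ such that, for every $\mu>0$,*

$$\mathsf E\sup_{x\in X_n}\ell\big(n^{-1/2},x,h_n(x)\big)=c_0+\sum_{\lambda_j\le\mu}n^{-\lambda_j}P_j(\log n)+o(n^{-\mu}).\tag{2}$$

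*Here $\sup\emptyset=0$. Without (A 1.4), (2) holds for $\mu<1/2$.*

For rational $\gamma$, $\rho>0$ and subanalytic $M$, Theorem 2 covers

$$\mathsf P\{\exists x\in X_n:\ d(x,X_0)\ge\rho n^{-\gamma}\}\quad\text{and}\quad \mathsf P\{\exists x\in X_n:\ n^\gamma(x-x_0)\in M\}.$$

It also covers the probability that a given constraint is active at a solution, the mean squared distance from $X_0$, and the expected optimality gap. Under (A 1.1)–(A 1.4), each of these quantities approaches its limit either faster than every power of $n^{-1}$ or with an error asymptotic to $cn^{-\lambda}(\log n)^l$, $c\ne0$.

The scale in (2) cannot be reduced, even for strongly convex programs.

**Example 1:** Let $q=0$, let $Z$ be standard normal in $\mathbb R^3$, and write $x=(u,x_4)$ with $u\in\mathbb R^3$. Put

$$f(x,z)=\|u\|^2-2z^{\mathsf T}u+x_4^2+x_4\psi(u),$$

where $\psi$ is smooth, $\psi(0)=0$ and $\nabla\psi(0)=0$. Take $G=[-c,c]^3\times[0,c]$ with $c$ so small that $f(\cdot,z)$ is strongly convex on $G$. Then $X_0=\{0\}$, and the constraint $x_4\ge0$ is active with multiplier zero.

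If the sample mean $\bar Z$ lies in $[-c,c]^3$, the optimality conditions show that $x_{n,4}>0$ exactly when $\psi(\bar Z)<0$. Up to an exponentially small error, $m_n=\mathsf P\{x_{n,4}>0\}$ therefore equals $\mathsf P\{\psi(tY)<0\}$, with $Y$ standard normal.

a) For $\psi=u_1^{2k}-u_2^{2k+2l}$ the event is $|Y_1|<t^{l/k}|Y_2|^{1+l/k}$. Hence $m_n\sim Cn^{-l/(2k)}$, and every positive rational number occurs as $\lambda_1$.

b) For $\psi=u_1u_2+u_3^4$ the event is $Y_1Y_2<-Y_3^4/n$. The density of $Y_1Y_2$ is $\pi^{-1}\log(1/|s|)+O(1)$ near zero, so

$$m_n=\frac12-\frac{3\log n}{\pi n}+O(n^{-1}).$$

c) For the $C^\infty$ function $\psi=e^{-1/u_1^2}\sin\log|u_1|$ the event is $\sin(\log|Y_1|-\frac12\log n)<0$. Its probability is a continuous periodic function of $\log n$. The first Fourier coefficient is a nonzero multiple of $\mathsf E|Y_1|^{i}=2^{i/2}\pi^{-1/2}\Gamma(\frac{1+i}2)\ne0$. Hence $m_n$ does not even converge.

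We prepare the proof of Theorem 1 by five lemmas.

Let $H$ be the real separable Hilbert space of functions $w=\sum_{|\beta|\le D}w_\beta(\xi)\zeta^\beta$ whose coefficients are holomorphic and square integrable on $U$ and real at real points. Convergence in $H$ implies locally uniform convergence of all derivatives. Let $L$ be the smallest closed subspace containing $h(\cdot,Z)-\bar h$ almost surely. We may assume $L\ne\{0\}$.

The element $W_n=(h_n-\bar h)/t$ lies in $L$. Its moments are bounded in $n$ by the Marcinkiewicz–Zygmund inequality, so

$$\mathsf P\{\|W_n\|>t^{-\kappa}\}=O(t^k)\quad\text{for all }\kappa,k>0.\tag{3}$$

Let $L_N$ consist of those $w\in L$ whose coefficients have vanishing derivatives of order less than $N$ on $\Xi$. These closed subspaces have finite codimension in $L$ and decrease to $\{0\}$.

**Lemma 1:** *There is a rational $\varepsilon>0$ such that, for small $t$ and all $w\in H$ with $\|w\|\le t^{-1/2}$,*

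$$\emptyset\ne X(\bar h+tw)\subset G_t:=\{x\in G\mid d(\xi,\Xi)\le t^\varepsilon\}.$$

Proof. Let $v(\delta)$ be the minimum of $\bar h_0$ on $\{x\in G\mid\bar h_j\le-\delta,\ j\ge1\}$. By (A 1.3) it is finite for small $\delta$ and tends to $v(0)$. Being subanalytic, it satisfies $v(\delta)-v(0)\le C\delta^\gamma$ for some $\gamma\in(0,1]$.

If $\sup_G\|a-\bar h\|\le\delta$, the point attaining $v(\delta)$ is feasible for $a$. So $X(a)\neq\emptyset$, and each $x\in X(a)$ satisfies $\bar h_0(x)\le v(\delta)+2\delta$ and $\bar h_j(x)\le\delta$ for $j\ge1$.

The function $\max\{0,\bar h_0-v(0),\bar h_1,\dots,\bar h_q\}$ vanishes on $G$ exactly at $X_0$. The Łojasiewicz inequality therefore gives $d(x,X_0)\le C\delta^{\gamma'}$ with $\gamma'>0$. Take $\delta=Ct^{1/2}$ and $\varepsilon<\gamma'/2$. ■

To compare two points we work on $K_t=G_t\times G_t$. For $\mathbf x=(x,x')$ put

$$\Lambda w(\mathbf x)=\big(w(x),Dw(x),w(x'),Dw(x')\big).$$

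Given $e_1,\dots,e_r\in L$, a *representation* of $w$ on $K_t$ is a map $b$ into $\mathbb R^r$, analytic near $K_t$, with $\Lambda w=\sum b_i\,\Lambda e_i$ near $K_t$.

**Lemma 2:** *There are linearly independent $e_1,\dots,e_r\in L$ and an integer $c$ with the following properties.*

(i) *Every $w\in L$ has a representation on $K_t$ for some $t>0$.*

(ii) *For $N\ge c$ there are $t_N,C_N>0$ such that every $w\in L_N$ has a representation on $K_{t_N}$ satisfying*

$$\|b\|+\|Db\|\le C_N\|w\|\,t^{\varepsilon(N-c)}\quad\text{on }K_t,\quad t\le t_N .$$

Proof. Let $\mathcal O$ be the ring of polynomials in $(\zeta,\zeta')$ whose coefficients are germs of real analytic functions of $(\xi,\xi')$ at the finite set $\Xi\times\Xi$. It is a finite product of polynomial rings over rings of convergent power series, hence Noetherian. The submodule $\mathcal M\subset\mathcal O^\nu$ generated by all $\Lambda w$, $w\in L$, is therefore generated by finitely many $\Lambda e_i$. We may take the $e_i$ linearly independent. This proves (i).

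Let $I$ be the ideal of elements whose coefficients vanish on $\Xi\times\Xi$. By the Artin–Rees lemma there is a $c'$, independent of $N$, such that for $w\in L_N$ and $N>c'+1$,

$$\Lambda w\in\mathcal M\cap I^{N-1}\mathcal O^\nu\subset I^{N-1-c'}\mathcal M .$$

It remains to make the bound uniform in $w$. For large $l$, let $\mathcal B_l$ be the Banach space of $r$-tuples of elements of $I^{N-1-c'}$ that have degree at most $l$ and whose coefficients are bounded and holomorphic on the polydiscs of radius $1/l$ about $\Xi\times\Xi$. The pairs $(w,b)\in L_N\times\mathcal B_l$ with $\Lambda w=\sum b_i\Lambda e_i$ form a closed subspace. The projections of these subspaces cover $L_N$.

By Baire's theorem and the open mapping theorem, one of the projections is onto and open. For this $l$, every $w\in L_N$ has a representation with $\|b\|_{\mathcal B_l}\le C\|w\|$. Cauchy's estimates give (ii) with $c=c'+2$. ■

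Now fix $k$. Choose $N$ so large that

$$\varepsilon(N-c)\ge k+2\quad\text{and}\quad L_N\cap\operatorname{span}(e_1,\dots,e_r)=\{0\}.$$

Extend $e_1,\dots,e_r$ to a basis $e_1,\dots,e_d$ of a complement $L'$ of $L_N$ in $L$. Let $\Pi:L\to L'$ be the projection along $L_N$.

Represent $e_1,\dots,e_r$ by the constant unit vectors, and $e_{r+1},\dots,e_d$ by Lemma 2(i), decreasing $t_N$ if necessary. By linearity each $w\in L'$ obtains a representation $b^w$ on $K_{t_N}$.

Next we need a substitute for the Kuhn–Tucker points. For $J\subset\{1,\dots,q\}$ write $a_J=(a_j)_{j\in J}$, and let $E_J(x)$ be the matrix with columns $e_{1,J}(x),\dots,e_{r,J}(x)$. Partition $G$ into finitely many subanalytic analytic manifolds $S$ on which, for every $J$, the matrices $E_J$ and $(E_J,\bar h_J)$ have constant rank. Call $J$ *free* on $S$ if $E_J$ has rank $|J|$ there. The empty set is free.

A point $x\in S$ is a *candidate* for $a$ if it is feasible for $a$ and, for some free $J$,

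- $a_J(x)=0$, and
- the differentials of $a_0$ and of the $a_j$, $j\in J$, are linearly dependent on the tangent space $T_xS$.

This is a subanalytic condition on $(x,a(x),Da(x))$.

**Lemma 3:** *Let $a=\bar h+tw$.*

(i) *If $w$ has a representation on $K_t$, every point of $X(a)\cap G_t$ is a candidate.*

(ii) *There is a subanalytic family of null sets $\mathcal N_t\subset L'$ such that, for $w\in L'\setminus\mathcal N_t$, the function $a_0$ takes only finitely many values on the candidates.*

Proof. (i) Let $x\in S$ be such a point. Let $J^*$ be its set of active indices, and let $J\subset J^*$ be a maximal free subset. Near $x$, the representation shows that $w_{J^*}$ lies in the range of $E_{J^*}$. Since $a_{J^*}(x)=0$, the vector $\bar h_{J^*}(x)$ lies in this range as well. By constancy of the ranks, the latter property persists on $S$.

Thus $a_{J^*}$ lies in the range of $E_{J^*}$ at all points of $S$ near $x$. An element of this range is determined by its coordinates in $J$. Hence the points of $S$ near $x$ with $a_J=0$ satisfy $a_{J^*}=0$ and are feasible. So $x$ minimizes $a_0$ locally on $S\cap\{a_J=0\}$, and the multiplier rule gives the linear dependence.

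(ii) Let $\mathcal N_t$ consist of those $w$ for which zero is a critical value of $a_J|_S$ for some $S$ and some free $J$. For free $J$ and $x\in S$, the map $w\mapsto w_J(x)$ is onto. By the parametric form of Sard's theorem, $\mathcal N_t$ is null.

For $w\notin\mathcal N_t$, the candidates are critical points of $a_0$ on the finitely many manifolds $S\cap\{a_J=0\}$. The critical values form a subanalytic null subset of $\mathbb R$, which is finite. ■

Let a subanalytic family $(M_\theta)$ be given. To a point $(\mathbf x,b)\in K_t\times\mathbb R^r$ we attach the vector

$$\Lambda\bar h(\mathbf x)+t\sum b_i\,\Lambda e_i(\mathbf x).$$

We read it as prescribing values and first derivatives of data at $x$ and at $x'$. In terms of these, define five subsets of $K_t\times\mathbb R^r$:

- $C^<$, $C^=$, $C^>$: both points are candidates, and the objective value at $x$ is less than, equal to, or greater than that at $x'$;
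- $\Delta$: $x=x'$;
- $\Delta_\theta$: $x=x'$, and the pair consisting of $x$ and the value prescribed at $x$ lies in $M_\theta$.

Choose a Whitney stratification of $K_t\times\mathbb R^r$ in which these five sets are unions of strata, and whose strata form finitely many subanalytic families in $(t,\theta)$.

Such a choice is possible. Stratify the total space. By Sard's theorem, its slices are Whitney stratifications for all $(t,\theta)$ outside a subanalytic set of lower dimension. Partition this set into manifolds and repeat over each of them.

**Lemma 4:** *Let $w^0,w^1\in L$ have representations $b^0,b^1$ on $K_t$. Put*

$$a^s=\bar h+t\big(w^0+s(w^1-w^0)\big),\qquad b^s=b^0+s(b^1-b^0).$$

*Suppose that*

(i) *$\emptyset\ne X(a^s)\subset G_t$ for $s=0,1$;*

(ii) *the objective of $a^0$ takes finitely many values on the candidates for $a^0$;*

(iii) *for each $s\in(-1,2)$, the map $\mathbf x\mapsto(\mathbf x,b^s(\mathbf x))$ is transversal to all strata.*

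*Then $a^0$ hits $M_\theta$ if and only if $a^1$ does.*

Proof. By (iii), the preimages of the strata under $(\mathbf x,s)\mapsto(\mathbf x,b^s(\mathbf x))$ form a Whitney stratification of $K_t\times(-1,2)$. The projection to $s$ is proper and is a submersion on each stratum. Thom's first isotopy lemma [10, Chapters I and II] gives a trivialization over $[0,1]$ that preserves the strata.

At $(\mathbf x,b^s(\mathbf x))$ the prescribed values and derivatives are those of $a^s$. Let $Y_s$ be the set of candidates for $a^s$ in $G_t$. Restricting the trivialization to the preimage of $\Delta\cap C^=$, we obtain bijections $\chi_s:Y_0\to Y_s$, continuous in $s$. They preserve the property $(x,a^s(x))\in M_\theta$.

By (ii) and continuity, the objective is locally constant on $Y_0$. Hence the preimages of $C^<,C^=,C^>$ in the fibre $s=0$ are relatively open in $Y_0\times Y_0$. By triviality, their full preimages form a partition of

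$$\{(\mathbf x,s)\mid\mathbf x\in Y_s\times Y_s,\ 0\le s\le1\}$$

into relatively open sets. A path $s\mapsto(\chi_sx,\chi_sx',s)$ therefore stays in one of them.

Consequently $\chi_1$ preserves the ordering of the candidates by objective value. By (i) and Lemma 3(i), the best points of $Y_s$ are exactly those of $X(a^s)$, for $s=0,1$. So $\chi_1$ maps $X(a^0)$ onto $X(a^1)$, which proves the assertion. ■

**Lemma 5:** *There is a subanalytic family of sets $\mathcal N_{t,\theta,\delta}\subset L'$, for $t\le t_N$ and $0<\delta\le1$, such that*

$$\operatorname{vol}(\mathcal N_{t,\theta,\delta}\cap RB)\le C\delta R^{2d}\qquad(R\ge1).$$

*If $w\in L'\setminus\mathcal N_{t,\theta,\delta}$, and $\sigma$ is smooth with $\|\sigma\|,\|D\sigma\|\le\delta$ on $K_t$, then $\mathbf x\mapsto(\mathbf x,b^w(\mathbf x)+\sigma(\mathbf x))$ is transversal to all strata.*

Proof. Let $\mathcal N_{t,\theta,\delta}$ consist of those $w$ for which there are a stratum $\Sigma$, a point $(\mathbf x,b)\in\Sigma$ with $\|b-b^w(\mathbf x)\|\le\delta$, and a unit vector $\nu\in\mathbb R^r$ such that

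$$\big|\nu^{\mathsf T}\big(\dot b-Db^w(\mathbf x)\dot{\mathbf x}\big)\big|\le\delta\,\|(\dot{\mathbf x},\dot b)\|\quad\text{for all }(\dot{\mathbf x},\dot b)\in T_{(\mathbf x,b)}\Sigma .\tag{4}$$

The graph of $b^w+\sigma$ is transversal to $\Sigma$ at a common point exactly when $(\dot{\mathbf x},\dot b)\mapsto\dot b-D(b^w+\sigma)\dot{\mathbf x}$ maps the tangent space of $\Sigma$ onto $\mathbb R^r$. If it does not, a unit vector $\nu$ orthogonal to the image satisfies (4). This proves the second assertion.

For the volume, write $w=w'+\sum_{i\le r}u_ie_i$ with $w'\in\operatorname{span}(e_{r+1},\dots,e_d)$. Then $b^w=b^{w'}+u$, and (4) does not involve $u$. Fix $w'$ with $\|w'\|\le CR$ and a stratum $\Sigma$. Put

$$F(\mathbf x,b)=b-b^{w'}(\mathbf x).$$

Let $V\subset\mathbb R^r$ be the set of values of norm at most $CR$ that $F$ takes at points of $\Sigma$ where (4) holds for some $\nu$. The vectors $u$ to be excluded lie in $V+\delta B$.

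Select for each $v\in V$ such a point $\varsigma(v)\in\Sigma$ with $F(\varsigma(v))=v$, subanalytically in $v$ and all parameters. The set $\varsigma(V)$ has dimension at most $r$ and lies in a ball of radius $CR$. By (V), its $r$-dimensional measure is at most $CR^r$.

Outside a null subset of $V$, the map $\varsigma$ is a smooth embedding with inverse $F$. On the tangent space of its image, $DF$ has norm at most $CR$, and by (4) its smallest singular value is at most $\delta$. The area formula gives

$$\operatorname{vol}V\le\delta(CR)^{r-1}\,CR^r .$$

Finally, $V+\delta B\subset V\cup(\operatorname{bd}V+\delta B)$, and the last set has volume at most $C\delta R^{r-1}$ by (V). Sum over the strata and integrate over $w'$. ■

The constant in Lemma 5 depends on $N$, but the exponent of $\delta$ does not. This allows us to reach any prescribed order.

**Proof of Theorem 1.** The derivatives occurring in $T_N$ define a linear map on $L$ with kernel $L_N$. By minimality of $L$, its image is the range of the covariance matrix of $T_N$. Hence $L'$ has a basis $w_1,\dots,w_d$ in which $\Pi(h(\cdot,Z)-\bar h)$ has identity covariance matrix. Under (A 1.4) this coordinate vector satisfies Cramér's condition.

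Let $S_n$ be the coordinate vector of $\Pi W_n$. By [3, Section 20] there are polynomials $Q_j$ such that

$$\mathsf P\{S_n\in A\}=\int_A\Big[1+\sum_{j=1}^{k-1}t^jQ_j(y)\Big]\varphi(y)\,dy+O(t^k).\tag{5}$$

This holds uniformly over every class of Borel sets for which the normal measure of $\operatorname{bd}A+\delta B$ is uniformly $O(\delta)$. For $k=1$, Cramér's condition is unnecessary if the class is closed under translations [3, Theorem 13.2]. Summing (V) over spherical shells shows that every subanalytic family, together with its translates, is such a class.

Put $R=t^{-1/(2d)}$ and $\delta=t^{k+1}$. By (3), (5) and Lemmas 3 and 5, the conditions

$$\|W_n\|\le R,\qquad\|\Pi W_n\|\le R,\qquad \Pi W_n\notin\mathcal N_t\cup\mathcal N_{t,\theta,\delta}$$

hold with probability $1-O(t^k)$, uniformly in $\theta$.

Suppose they hold and $t$ is small. Put $w^0=\Pi W_n$ and $w^1=W_n$. Since $w^1-w^0\in L_N$, Lemma 2 gives it a representation $b$ with

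$$\|b\|+\|Db\|\le2C_NRt^{k+2}\le\delta/2\quad\text{on }K_t .$$

Take $b^0=b^{w^0}$ and $b^1=b^0+b$. The three hypotheses of Lemma 4 follow from Lemma 1, from Lemma 3(ii), and from Lemma 5 with $\sigma=sb$.

Therefore $h_n$ hits $M_\theta$ exactly when $S_n\in A_t(M_\theta)$. The sets $A_t(M_\theta)$ form a subanalytic family in $(t,\theta)$, so (5) yields (1). ■

We turn to the integrals in (1). Call a function of $t\downarrow0$ *expansible* if, for every $\mu$, it differs by $O(t^\mu)$ from a finite linear combination of terms $t^\lambda(\log t)^l$ with $\lambda\in\mathbb Q$ and $l\in\{0,1,\dots\}$.

A *constructible* function is a finite sum of products of subanalytic functions and logarithms of positive subanalytic functions. By Puiseux's theorem, constructible functions of one variable are expansible. If a constructible function is integrable in some of its variables for all values of the others, its integral is again constructible. This is the theorem of Cluckers and Miller [6, Theorem 1.3], which extends work of Comte, Lion and Rolin.

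**Lemma 6:** *If $\Psi$ is bounded and subanalytic on $(0,1]\times\mathbb R^d$ and $Q$ is a polynomial, then $\int\Psi(t,y)Q(y)\varphi(y)\,dy$ is expansible.*

Proof. The function $V(t,s)=\int_{\|y\|\le s}\Psi(t,y)Q(y)\,dy$ is constructible and is bounded by a polynomial in $s$. Our integral is a constant multiple of

$$\int_0^\infty V(t,s)\,se^{-s^2/2}\,ds .$$

For fixed $R$, the weight is subanalytic on $[0,R]$. The integral over $[0,R]$ is therefore constructible, hence expansible.

For the remaining part, apply the Lion–Rolin preparation theorem [6, Theorem 2.4], with respect to $t$, to the finitely many subanalytic functions from which $V$ is built. For suitable $R$ and $\gamma>0$, one of the resulting cylinders contains $\{s>R,\ 0<t<s^{-\gamma}\}$. Its centre is zero, since a nonzero centre would have to be comparable with $t$. On this set each of the functions thus has the form

$$\alpha(s)\,t^\rho\,\Omega\big(\alpha_1(s)t^{\rho_1},\dots,\alpha_m(s)t^{\rho_m}\big).$$

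Here $\rho,\rho_i$ are rational, $\alpha,\alpha_i$ are subanalytic, and the arguments of $\Omega$ are bounded. The function $\Omega$ is analytic and nonzero on the closure of their range.

After enlarging $R$, each of $\alpha,\alpha_i$ either vanishes identically or lies in absolute value between two powers of $s$. Boundedness allows us to assume $\rho_i\ge0$.

For small $\kappa>0$, the arguments with $\rho_i>0$ tend to zero uniformly on $R<s\le t^{-\kappa}$. Apply Taylor's formula to $\Omega$ and $\log|\Omega|$ at the point where these arguments vanish. For every $\mu$ we obtain, on this range, a finite sum

$$V(t,s)=\sum c_{\lambda l}(s)\,t^\lambda(\log t)^l+O(t^\mu s^{C}),$$

with coefficients of polynomial growth. Integrate term by term against $se^{-s^2/2}$. The range $s>t^{-\kappa}$ contributes less than any power of $t$, both for $V$ and for the terms of the sum. ■

**Proof of Theorem 2.** By Lemma 1 and (3), $\mathsf P\{X_n=\emptyset\}$ is smaller than any power of $t$. So we may assume $0\le\ell\le1$. Apply (1) to the family $\{\ell(t,\cdot,\cdot)>\theta\}$ and integrate over $\theta\in[0,1]$. The left side of (2) becomes

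$$\int\Psi(t,y)\Big[1+\sum_{j=1}^{k-1}t^jQ_j(y)\Big]\varphi(y)\,dy+O(t^k).$$

Here $\Psi(t,y)$ is the supremum of $\ell(t,x,a(x))$ over $x\in X(a)$ for $a=\bar h+t\sum y_iw_i$. This function is bounded and subanalytic.

Lemma 6 with $k>2\mu$ gives a finite expansion with remainder $o(n^{-\mu})$. The functions $n^{-\lambda}(\log n)^l$ have distinct orders of magnitude, so the expansions obtained for different $k$ are consistent. Boundedness of the left side excludes negative $\lambda$, and excludes logarithms at $\lambda=0$. Without (A 1.4), take $k=1$. ■

**Remarks:**

1. Assumption (A 1.2) holds if $X_0$ is finite. If $h$ is a polynomial of bounded degree in $x$, it holds for any $X_0$, with $\xi$ absent.

2. Convex programs with deterministic constraints also need no uniqueness. Let $q=0$ and let $G$ be compact, convex and subanalytic. Let $f(\cdot,z)$ be convex and analytic on $\mathbb R^p$, with a holomorphic extension to a fixed bounded convex neighbourhood of $G$ whose supremum has all moments. For $x,x'\in X_0$, the mean of $f$ is constant on $[x,x']$. So $f(\cdot,Z)$ is almost surely affine on this segment, and by analyticity on the whole line. Its derivative in the direction $x'-x$ is then constant on $\mathbb R^p$ [13, Theorem 8.8]. Taking for $\zeta$ the coordinates along the affine hull of $X_0$, we obtain (A 1.1) with $D=1$ and (A 1.2) with a single point.

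3. Continuous subanalytic functions of $x$, such as a deterministic $\ell_1$ penalty, can be introduced as further variables $\zeta$. The set $G$ is then replaced by their graph.

4. Assumption (A 1.4) holds if $Z$ takes values in a connected open set $O$, its law has a nonzero absolutely continuous component, and each $T_N$ is analytic on $O$. Indeed, $T_N(O)$ then spans the affine hull of the law of $T_N$. For suitable $m$, the analytic map $(z_1,\dots,z_m)\mapsto\sum T_N(z_i)$ has full rank relative to this hull at one point, hence almost everywhere. So a convolution power has an absolutely continuous component, and the Riemann–Lebesgue lemma applies. Compare [2, Lemma 2.2].

5. We have not treated nonsmooth integrands, or general solution sets of positive dimension along which the integrand is not polynomial. We also do not claim that the $\lambda_j$ have a common denominator.

## 3. Estimated Parameters

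Now let the program depend on an unknown parameter $\eta\in\mathbb R^m$, estimated by $Y^n$. Denote by $\hat X(y)$ the solution set of

$$(P_y)\qquad\min_{x\in\Gamma(y)}f(x,y).$$

The randomness is finite-dimensional from the outset, so Lemmas 1–5 are not needed. We can dispense with uniqueness, differentiability and any condition of Slater type.

**Theorem 3:** *Assume the following.*

(A 3.1) *The function $f$ and the graph of $\Gamma$ are subanalytic.*

(A 3.2) *For some nonsingular matrix $\Theta$ and every $k$, the vector $S_n=\Theta^{-1}\sqrt n\,(Y^n-\eta)$ has an expansion (5), uniformly over the classes of sets described there.*

*Then, for every bounded subanalytic $\ell$,*

$$\mathsf E\sup_{x\in\hat X(Y^n)}\ell(n^{-1/2},x,Y^n)$$

*has an expansion of the form (2) for every $\mu>0$.*

Proof. The function

$$\Psi(t,y)=\sup\{\ell(t,x,\eta+t\Theta y)\mid x\in\hat X(\eta+t\Theta y)\}$$

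is bounded and subanalytic, and the quantity in question is $\mathsf E\Psi(t,S_n)$. The level sets $\{y\mid\Psi(t,y)>\theta\}$ form a subanalytic family. Apply (A 3.2) to them and integrate over $\theta$. Lemma 6 then completes the argument as in Theorem 2. ■

Conditions for (A 3.2), for smooth functions of sample means and for minimum contrast estimators, are given in [2]. By (A 3.2), $Y^n$ leaves a fixed ball about $\eta$ with probability smaller than any power of $n^{-1}$. So (A 3.1) is needed only for $y$ in such a ball. It holds in particular when $x$ ranges over a compact subanalytic set and the objective and constraint functions are analytic in $(x,y)$.
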